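# Sharp a priori error analysis for one-parameter POD with arbitrary snapshot points and weights, and an extension to several parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove error estimates, uniform in the parameter, for reduced order models of elliptic problems built by proper orthogonal decomposition (POD). We first consider the symmetric problem with one affine parameter and coercivity constant $r$ studied by Hannukainen and Toresen. For any $N\ge k$ distinct snapshot points and any positive weights, the rank-$k$ POD model has relative energy error at most $1/T_k(1/(1-r))$, where $T_k$ is the Chebyshev polynomial. This exponentially decaying bound is the exact worst case. We also determine the exact worst case over problems and weights for each point set and each parameter value. To our knowledge, exponential convergence for arbitrary points was previously known only without truncation. For bounded holomorphic maps of one parameter we prove a similar estimate, sharp up to a factor of two. For bounded holomorphic maps of $d\ge2$ parameters we estimate the error through the distribution of the weights. For fixed $d$ and equally weighted points with separation of order $N^{-1/d}$, this gives the optimal order $\exp(-ck^{1/d})$ for all $k\le N$.

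## 1 Introduction

In uncertainty quantification, optimisation and inverse problems, a parametric partial differential equation has to be solved for many parameter values, see [4]. A snapshot-based reduced order model (ROM) lowers this cost. One computes the finite element (FE) solution at $N$ snapshot points and then replaces the full problem by a Galerkin projection. The Lagrange method projects onto the span of all snapshots. The POD method weights the snapshots and keeps only the $k$ dominant left singular vectors, so the Lagrange method is the case $k=N$.

The POD subspace is optimal in the weighted mean over the snapshots, but this does not by itself control the error at other parameter values. Hannukainen and Toresen [8] studied this question for a problem with one affine parameter and coercivity constant $r\in(0,1)$. They bound the error in $L^2$ over the parameter, provided that the points and weights form a sufficiently accurate quadrature rule. Their Lagrange estimate is exponential for Gauss points and of order $N^{1/4}(1-r)^{c\sqrt N}$ for equidistant points. Their POD estimate contains, in addition, the first neglected singular value.

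We show that no quadrature condition is needed for this problem. For all distinct snapshot points, all positive weights and all $k\le N$, the solution $x$ and its rank-$k$ POD approximation $\tilde x_k$ satisfy

$$
\max_{y\in[-1,1]}\frac{\|x(y)-\tilde x_k(y)\|_{A(y)}}{\|x(y)\|_{A(y)}}\le\frac{2\tau^k}{1+\tau^{2k}},\qquad \tau=\frac{\sqrt{2-r}-\sqrt r}{\sqrt{2-r}+\sqrt r}<1-r, \tag{1.1}
$$

where $\|\cdot\|_{A(y)}$ is the energy norm. The right-hand side cannot be decreased for any $k$, $N$ or choice of weights. Our main result, Theorem 5.1, refines (1.1) to the exact worst-case error as a function of the point set and of $y$.

Exponential convergence does not depend on symmetry or affinity. Theorem 4.1 proves it for every bounded holomorphic map of one parameter, again for all points and weights. Several parameters are left as future work in [8]. Theorems 4.2 and 4.3 treat any fixed number of parameters, where some condition on the points is unavoidable.

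For the untruncated method with one parameter, more is known than the estimates of [8]. The case $k=N$ of (1.1) follows from the work of Beckermann, Bisch and Luce [1] on rational interpolation, and Hrobat and Nakatsukasa [11] obtain asymptotic exponential rates for analytic problems. We claim no novelty for that case. These arguments rest on the error vanishing at the snapshot points, which fails after truncation. The estimates for truncated POD that we know of [7, 8, 12] either concern the snapshots themselves or depend on how finely the snapshots resolve the parameter domain.

We handle truncation in three ways. For the model problem, total positivity shows that the squared POD error is a convex combination of rational interpolation errors. For holomorphic maps of one parameter, we bound the error by a quotient of determinants that telescopes. For several parameters, we divide holomorphic functions by the error and count the dimension of the remainders.

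Section 2 states the model problem, and Section 3 reviews subspace methods and earlier estimates. Section 4 contains the results for holomorphic maps, which do not use the model problem. Section 5 proves the main theorem and applies Section 4 to more general ROMs. Section 6 concludes.

## 2 Model problem

The problem in [8] is to find $u(y)\in H^1_0(\Omega)$ such that $a_0(u(y),v)+y\,a_1(u(y),v)=L(v)$ for all $v\in H^1_0(\Omega)$. Both forms are symmetric and continuous, $a_0$ is coercive, and $0\le a_1(v,v)\le(1-r)a_0(v,v)$.

### 2.1 Finite element discretization

A conforming discretization gives the linear system

$$
A(y)x(y)=b,\qquad A(y)=A_0+yA_1,\qquad y\in[-1,1]. \tag{2.1}
$$

We use only the following properties, so our estimates do not depend on the mesh.

**Assumption 1.** The matrices $A_0,A_1\in\mathbb R^{m\times m}$ are symmetric, $A_0$ is positive definite, $b\neq0$, and $0\preceq A_1\preceq\ell A_0$, where $\ell=1-r$ and $0<r<1$.

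For a positive definite matrix $B$ we write $(v,z)_B=z^*Bv$ and $\|v\|_B=(v,v)_B^{1/2}$.

### 2.2 Solution formula

As in [8, 15], we use the eigenproblem $A_1v=\lambda A_0v$. Splitting $x(0)$ into its nonzero components in the distinct eigenspaces gives

$$
x(y)=\sum_{j=1}^J\frac{\beta_j}{1+\lambda_jy}\,v_j,\qquad 0\le\lambda_1<\dots<\lambda_J\le\ell,\quad \beta_j>0, \tag{2.2}
$$

with $A_0$-orthonormal eigenvectors $v_j$.

## 3 Review of subspace methods

### 3.1 Proper orthogonal decomposition

Throughout, the snapshot points $y_1,\dots,y_N$ are distinct, the weights $w_1,\dots,w_N$ are positive, and $1\le k\le N$.

**Definition 3.1.** Let $f$ take values in a Hilbert space $\mathcal H$. Set $X=[f(y_1)\ \cdots\ f(y_N)]$ and $W=\operatorname{diag}(\sqrt{w_i})$. Fix a singular value decomposition of $XW$ as a map from Euclidean space to $\mathcal H$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros. The POD subspace $V_k$ is the span of the first $\min(k,\operatorname{rank}X)$ left singular vectors.

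These subspaces are nested, and $V_N$ is the Lagrange subspace. For (2.1) we take $f=x$ and the $A_0$-inner product, as in [8]. The POD solution $\tilde x_k(y)$ is the Galerkin solution from $V_k$, which is the $A(y)$-orthogonal projection of $x(y)$ onto $V_k$.

For a scalar function $g$ let $\|g\|_w^2=\sum_iw_i|g(y_i)|^2$. For $u\in\mathcal H$ let $g_u(y)=(f(y),u)$. Since $\|g_u\|_w=\|(XW)^*u\|_2$, we have

$$
\|g_u\|_w\le\sigma_{k+1}\|u\|\quad\text{for }u\perp V_k,\qquad \|g_u\|_w\ge\sigma_k\|u\|\quad\text{for }u\in V_k. \tag{3.1}
$$

Moreover,

$$
\operatorname{dist}(f(y),V_k)=\max\{|g_u(y)|:\ u\perp V_k,\ \|u\|\le1\}. \tag{3.2}
$$

### 3.2 Earlier estimates for the Lagrange method

Maday, Patera and Turinici [15] proved exponential convergence for logarithmically distributed points. For (2.1), the Lagrange subspace is a rational Krylov space [5], and optimal points for such spaces are studied in [13]. The squared energy error is the error of a rational interpolant of the Markov function $b^TA(y)^{-1}b$. In [1, Theorem 2.1 and (2.4)–(2.7)], such errors are bounded through Blaschke products for arbitrary interpolation points.

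For analytic maps, [11, Theorem 3.3] gives an asymptotic exponential rate when the points have a limit distribution and the domain of analyticity is large enough. In several variables, related tools are sampling inequalities in terms of the fill distance [17] and Remez inequalities in terms of covering numbers [3, 18].

### 3.3 Earlier estimates for the POD method

The weighted error at the snapshot points is controlled by the neglected singular values [12], and these decay exponentially for analytic dependence on one parameter [14]. For a parabolic problem, [7] estimates the error between the snapshots by the neglected singular values and a power of the point spacing.

The closest result is [8, Theorem 5.2]. Suppose that the weights sum to two and that the rule $(y_i,w_i)$ integrates squares of polynomials of degree $n$ with relative error at most $1/2$. Together with the polynomial approximation bound in [8], that theorem gives

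$$
\Big(\int_{-1}^1\|x-\tilde x_k\|_{A_0}^2\,dy\Big)^{1/2}\le C(r)\sqrt{n+1}\,\Big((1-r)^{n+1}\|x(0)\|_{A_0}+\sigma_{k+1}\Big). \tag{3.3}
$$

For arbitrary points with Riemann sum weights and largest cell length $h$, it is shown in [8] that $n$ can be taken of order $h^{-1/2}$.

## 4 Approximation from the POD subspace

In this section $\mathcal H$ is complex and $f$ is holomorphic with $\|f\|\le M$, where $M>0$. Real problems are included by complexification. By (3.1) and (3.2), the task is to bound a point value of a holomorphic function that is small in the norm $\|\cdot\|_w$. For poorly distributed points or weights this problem is very ill conditioned. We show that, with one parameter, $\sigma_{k+1}$ is always small enough to compensate.

We write $\mathbb D$ for the unit disc and $H^2(\mathbb D^d)$ for the Hardy space. The monomials form an orthonormal basis of this space, and $\|gh\|_{H^2}\le\|g\|_\infty\|h\|_{H^2}$.

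### 4.1 One parameter

Let $U\subsetneq\mathbb C$ be a simply connected domain containing the snapshot points. For $y\in U$, let $\varphi_y:U\to\mathbb D$ be a conformal bijection with $\varphi_y(y)=0$, and define

$$
B_k^U(y)=\max_{|S|=k}\ \prod_{i\in S}|\varphi_y(y_i)|.
$$

Here and below, $S$ and $T$ denote $k$-element subsets of $\{1,\dots,N\}$. If $[-1,1]\subset U$, compactness gives

$$
\tau_U:=\max_{y,\xi\in[-1,1]}|\varphi_y(\xi)|<1.
$$

Fix $y$ and put $z_i=\varphi_y(y_i)$. The sampling operator $R:H^2(\mathbb D)\to\mathbb C^N$, $Rg=(\sqrt{w_i}\,g(z_i))_i$, is onto. Hence the matrix

$$
K=RR^*=\Big[\frac{\sqrt{w_iw_l}}{1-z_i\bar z_l}\Big]_{i,l=1}^N
$$

has eigenvalues $\eta_1\ge\dots\ge\eta_N>0$.

The next lemma uses regularised kernel interpolation, a standard device in analytic continuation, see [10]. It also uses the displacement structure of $K$, which is known to force eigenvalue decay [2].

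**Lemma 4.1.** If $k<N$, then every $g\in H^2(\mathbb D)$ satisfies

$$
|g(0)|^2\le2B_k^U(y)^2\Big(\|g\|_{H^2}^2+\frac{\|Rg\|_2^2}{\eta_{k+1}}\Big).
$$

*Proof.* Let $v=R1=(\sqrt{w_i})_i$ and $Z=\operatorname{diag}(z_i)$. Comparing entries gives

$$
K':=K-vv^*=ZKZ^*.
$$

Let $\eta_1'\ge\dots\ge\eta_N'$ be the eigenvalues of $K'$. The first expression for $K'$ and interlacing give $\eta_j'\le\eta_j$ for all $j$, and $\eta_j'\ge\eta_{j+1}$ for $j<N$.

Horn's inequality [9, Theorem 3.3.4] states that $\prod_{j\le k}\sigma_j(PQ)\le\prod_{j\le k}\sigma_j(P)\sigma_j(Q)$ for matrices $P,Q$. Applied to $ZK^{1/2}$, it yields

$$
\prod_{j=1}^k\frac{\eta_j'}{\eta_j}\le B_k^U(y)^2.
$$

Set $t=\eta_{k+1}$ and $\alpha=(K+tI)^{-1}v$. Expanding the square and using the determinant formula for a rank-one update, we get

$$
\|1-R^*\alpha\|_{H^2}^2+t\|\alpha\|_2^2=1-v^*(K+tI)^{-1}v=\frac{\det(K'+tI)}{\det(K+tI)}=\prod_{j=1}^N\frac{\eta_j'+t}{\eta_j+t}.
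$$

The factors with $j>k$ are at most one. For $j\le k$ we have $\eta_j'+t\le\eta_j'(1+t/\eta_{j+1})$. The product is therefore at most

$$
\prod_{j=1}^k\frac{\eta_j'}{\eta_j}\ \prod_{j=1}^k\frac{1+t/\eta_{j+1}}{1+t/\eta_j}\le B_k^U(y)^2\,\frac{1+t/\eta_{k+1}}{1+t/\eta_1}\le2B_k^U(y)^2.
$$

Finally, $g(0)=(g,1-R^*\alpha)_{H^2}+(Rg,\alpha)$, and the Cauchy–Schwarz inequality gives the claim. ∎

**Theorem 4.1.** Let $f:U\to\mathcal H$ be holomorphic with $\|f\|\le M$. For any distinct snapshot points in $U$, any positive weights, any $k\le N$ and any $y\in U$,

$$
\operatorname{dist}(f(y),V_k)\le2M\,B_k^U(y).
$$

In particular, the distance is at most $2M\tau_U^k$ if $y$ and the snapshot points lie in $[-1,1]\subset U$. For each point set, $k$ and $y$, the supremum of the distance over all weights and all such $\mathcal H$ and $f$ is at least $MB_k^U(y)$.

*Proof.* We regard each $g_u$ as a function on $\mathbb D$ by means of $\varphi_y$. Then $\|g_u\|_{H^2}\le\|g_u\|_\infty\le M\|u\|$ and $\|Rg_u\|_2=\|g_u\|_w$.

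Let $k<N$. We first show that $\sigma_{k+1}^2\le M^2\eta_{k+1}$, and may assume that $\sigma_{k+1}>0$. By (3.1), the functions $g_u$ with $u\in V_{k+1}$ form a space of dimension $k+1$ on which $\|Rg\|_2\ge(\sigma_{k+1}/M)\|g\|_{H^2}$. The max–min principle proves the inequality.

Now let $u\perp V_k$ with $\|u\|\le1$. Then $\|Rg_u\|_2^2\le M^2\eta_{k+1}$ by (3.1), so Lemma 4.1 gives $|g_u(0)|\le2MB_k^U(y)$. The upper bound follows from (3.2).

If $k=N$ and $u\perp V_N$, then $g_u$ vanishes at every $z_i$. Dividing by the Blaschke product with these zeros and using the maximum principle gives $|g_u(0)|\le MB_N^U(y)\|u\|$.

For the lower bound, let $S$ attain the maximum in $B_k^U(y)$, and let $\mathcal B$ be the Blaschke product with zeros $z_i$, $i\in S$. For small $\delta>0$ take

$$
f=M\big(\sqrt{1-k\delta^2}\,\mathcal B(z),\ \delta,\ \delta z,\ \dots,\ \delta z^{k-1}\big),\qquad z=\varphi_y(\cdot).
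$$

The snapshots indexed by $S$ span $\{0\}\times\mathbb C^k$. If the other weights tend to zero, $XW$ tends to a matrix of rank $k$ with this range, so $V_k$ tends to this subspace. The distance then tends to $M\sqrt{1-k\delta^2}\,B_k^U(y)$. Let $\delta\to0$. ∎

### 4.2 Several parameters

For the rest of Section 4 we make the following assumption.

**Assumption 2.** Let $d\ge2$, $0<\epsilon\le1$, and $U=\{z\in\mathbb C:|\operatorname{Re}z|<1+\epsilon,\ |\operatorname{Im}z|<\epsilon\}$. The map $f:U^d\to\mathcal H$ is holomorphic with $\|f\|\le M$. The snapshot points lie in $Y=[-1,1]^d$, and $\sum_iw_i=1$.

Every complex neighbourhood of $Y$ contains such a set $U^d$, and normalising the weights does not change $V_k$. We measure the quality of the weighted point set by the Bernstein numbers

$$
s_k=\sup_{\dim E=k}\ \inf_{h\in E\setminus\{0\}}\frac{\|h\|_w}{\|h\|_\infty},
$$

where $E$ ranges over spaces of bounded holomorphic functions on $U^d$. These numbers are nonincreasing. Since polynomials interpolate arbitrary data at the snapshot points, $0<s_k\le1$ for $k\le N$. If $\sigma_k>0$, we may take $E=\{g_u:u\in V_k\}$, so (3.1) gives

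$$
\sigma_k\le Ms_k. \tag{4.1}
$$

The following lemma serves as a quantitative substitute for Weierstrass division. It says that, after imposing few linear conditions, a holomorphic function is small wherever $g$ is small.

**Lemma 4.2.** Let $d\ge2$ and $0<\varrho<1$. There is a constant $C=C(d,\varrho)$ with the following property. Let $g$ be holomorphic on $\mathbb D^d$ with $\|g\|_\infty\le1$ and $|g(0)|=e^{-n}$, where $n\in[0,\infty)$, and let $L\ge1$. Then $H^2(\mathbb D^d)$ has a subspace $F$ of codimension at most $C(1+nL^{d-1})$ such that

$$
|h(z)|\le\tfrac14\big(|g(z)|+e^{-L}\big)\|h\|_{H^2}\qquad\text{for all }h\in F,\ z\in\varrho\overline{\mathbb D}^{\,d}.
$$

*Proof.* All unmarked norms are $H^2$ norms. Write $\varrho=e^{-4\gamma}$ and $C_0=(1-\varrho)^{-d/2}$. Let $H_D$ be the closed span of the monomials of total degree at least $D$. Since $\sum_{|\nu|\ge D}\varrho^{2|\nu|}\le\varrho^D(1-\varrho)^{-d}$, the Cauchy–Schwarz inequality gives

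$$
|h(z)|\le C_0e^{-2\gamma D}\|h\|\qquad\text{for }h\in H_D,\ z\in\varrho\overline{\mathbb D}^{\,d}. \tag{4.2}
$$

Set $D_j=2^jD_0$, where the integer $D_0=D_0(d,\varrho)$ is so large that

$$
C_0\sum_{j\ge0}e^{-\gamma D_j/2}\le\tfrac14. \tag{4.3}
$$

Let $j_*\ge0$ be the least index with $\gamma D_{j_*}\ge2L$.

Let $P_j$ be the orthogonal projection onto $E_j=H_{D_j}\ominus H_{D_{j+1}}$, and define $M_j:E_j\to E_j$ by $M_jq=P_j(gq)$. This map is a contraction. In the monomial basis ordered by degree, it is triangular with diagonal entries $g(0)$. It is therefore invertible, and the product of its singular values is $e^{-n\dim E_j}$.

Call a singular value of $M_j$ small if it is less than $e^{-\gamma D_j/2}$. Since $\dim E_j\le(2D_j)^d$, the number of small singular values is at most

$$
\frac{2n\dim E_j}{\gamma D_j}\le\frac{2^{d+1}}{\gamma}\,nD_j^{d-1}. \tag{4.4}
$$

For $h\in H_{D_0}$ define recursively

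$$
h_0=h,\qquad q_j=M_j^{-1}P_jh_j,\qquad h_{j+1}=h_j-gq_j.
$$

By induction $h_j\in H_{D_j}$, and $h_j$ depends linearly on $h$. Let $F$ consist of those $h\in H_{D_0}$ such that, for each $j<j_*$, the function $P_jh_j$ is orthogonal to the left singular vectors of $M_j$ belonging to small singular values.

The space $H_{D_0}$ has codimension at most $D_0^d$. Because $d\ge2$, we have $\sum_{j<j_*}D_j^{d-1}\le2(2L/\gamma)^{d-1}$. With (4.4), this proves the bound on the codimension of $F$.

Let $h\in F$ with $\|h\|=1$. For $j<j_*$ we have $\|q_j\|\le e^{\gamma D_j/2}\|h_j\|$. Since $e^{\gamma D_j/2}\ge4$ by (4.3),

$$
\|h_{j+1}\|\le(1+e^{\gamma D_j/2})\|h_j\|\le e^{\gamma D_j}\|h_j\|.
$$

Hence $\|h_j\|\le e^{\gamma D_j}$ for $j\le j_*$, and $\|q_j\|\le e^{3\gamma D_j/2}$ for $j<j_*$. By (4.2) and (4.3),

$$
\sum_{j<j_*}|q_j(z)|\le\tfrac14,\qquad|h_{j_*}(z)|\le C_0e^{-\gamma D_{j_*}}\le\tfrac14e^{-L}.
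$$

The identity $h=g\sum_{j<j_*}q_j+h_{j_*}$ gives the claim. ∎

**Theorem 4.2.** Under Assumption 2 there is $c=c(d,\epsilon)>0$ such that, for every $k\le N$,

$$
\max_{y\in Y}\operatorname{dist}(f(y),V_k)\le3M\exp\Big(-\frac{ck}{(1+\log(1/s_k))^{d-1}}\Big).
$$

If $\sigma_k>0$, the estimate also holds with $s_k$ replaced by $\sigma_k/M$.

*Proof.* Fix $y\in Y$ and $u\perp V_k$ with $\|u\|\le1$ and $g_u(y)\ne0$. Map $U^d$ onto $\mathbb D^d$ conformally in each coordinate, sending $y$ to $0$. The snapshot points are mapped into $\tau_U\overline{\mathbb D}^{\,d}$. The function $g=g_u/M$ satisfies $\|g\|_\infty\le1$. By (3.1) and (4.1), it also satisfies $\|g\|_w\le s_k$.

Write $|g(0)|=e^{-n}$, and apply Lemma 4.2 with $\varrho=\tau_U$ and $L=1+\log(1/s_k)$. Since the weights sum to one, every bounded $h\in F$ satisfies

$$
\|h\|_w\le\tfrac14(\|g\|_w+e^{-L})\|h\|_\infty\le\tfrac12s_k\|h\|_\infty.
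$$

If $F$ had codimension less than $k$, it would meet every $k$-dimensional space $E$ nontrivially. This would give $s_k\le s_k/2$, which is false. Hence $k\le C(1+n)L^{d-1}$, that is,

$$
|g_u(y)|=Me^{-n}\le M\exp\Big(1-\frac{k}{CL^{d-1}}\Big).
$$

The first assertion follows from (3.2), and the second from (4.1). ∎

The second form of the estimate involves the points and weights only through a computed singular value. At a given rank, a larger value of $\sigma_k/M$ gives a smaller bound.

### 4.3 Arbitrary and well-distributed snapshot point sets

We now estimate $s_k$ geometrically. For an integer $p\ge1$, partition $Y$ into $p^d$ cubes of side $2/p$. The weight of a set is the sum of the weights of the snapshot points in it. Call a cube *heavy* if its weight is at least $e^{-p}$, and let $m_p$ be the number of heavy cubes.

**Lemma 4.3.** There is $C_1=C_1(d)\ge1$ such that $s_j\ge e^{-C_1p}$ whenever $1\le j\le\lceil m_p/C_1\rceil$.

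*Proof.* Choose an integer $\Lambda\ge1$ with $(1+4\Lambda^{-2})^d-1\le2^{-d-1}$. Sort the cubes by their multi-index modulo $\Lambda$. Some class contains at least $m_p/\Lambda^d$ heavy cubes. Denote the centres of these heavy cubes by $c_i$, and set

$$
\psi(z)=\prod_{l=1}^d\Big(\frac{\sin(pz^{(l)})}{pz^{(l)}}\Big)^2,\qquad z=(z^{(1)},\dots,z^{(d)}).
$$

Let $y$ lie in the cube with centre $c_i$. Then $\psi(y-c_i)\ge(\sin1)^{2d}\ge2^{-d}$. Since $p(c_{i'}-c_i)\in2\Lambda\mathbb Z^d$, we also have

$$
\sum_{i'\ne i}\psi(y-c_{i'})\le\Big(1+2\sum_{\nu\ge1}(2\Lambda\nu-1)^{-2}\Big)^d-1\le2^{-d-1}.
$$

Consider $h=\sum_ia_i\psi(\cdot-c_i)$ with $\max_i|a_i|=1$. These two bounds give $|h|\ge2^{-d-1}$ on one heavy cube, so $\|h\|_w\ge2^{-d-1}e^{-p/2}$. In particular, the translates of $\psi$ are linearly independent.

The inequality $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}$ gives $\|h\|_\infty\le p^de^{2dp}$ on $U^d$. The lemma follows by taking $E$ to be the span of the translates and $C_1\ge\Lambda^d$ sufficiently large. ∎

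**Theorem 4.3.** Under Assumption 2 there is $c=c(d,\epsilon)>0$ such that, for every $k\le N$ and every integer $p\ge1$,

$$
\max_{y\in Y}\operatorname{dist}(f(y),V_k)\le3M\exp\Big(-c\,\frac{\min(k,m_p)}{p^{d-1}}\Big).
$$

*Proof.* The case $m_p=0$ is trivial. Otherwise let $j=\min(k,\lceil m_p/C_1\rceil)$. Then $V_j\subset V_k$ and $j\ge\min(k,m_p)/C_1$. Lemma 4.3 gives $1+\log(1/s_j)\le2C_1p$. Apply Theorem 4.2 to $V_j$. ∎

The comparison of a count of cubes with $p^{d-1}$ also underlies Yomdin's discrete Remez inequality [18]. Theorem 4.3 accounts in addition for the weights and for truncation.

**Corollary 4.1.** Let Assumption 2 hold, and let $h,\Theta>0$. Suppose that every axis-parallel cube of side $\delta\ge h$ has weight at most $\Theta\delta^d$. Then, for every $k\le N$,

$$
\max_{y\in Y}\operatorname{dist}(f(y),V_k)\le CM\exp\big(-c\min(k^{1/d},h^{-1})\big),
$$

where $C,c>0$ depend only on $d$, $\epsilon$ and $\Theta$.

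*Proof.* Choose $p_0=p_0(d)\ge1$ such that $p^de^{-p}\le1/2$ for all $p\ge p_0$. Let $p=\lfloor\min(k^{1/d},h^{-1})\rfloor$. If $p<p_0$, the trivial bound $M$ suffices. Otherwise the heavy cubes have total weight at least $1/2$, and each has weight at most $\Theta(2/p)^d$. Thus $m_p\ge p^d/(2^{d+1}\Theta)$. Since $k\ge p^d$, Theorem 4.3 gives the claim. ∎

The hypothesis holds in two standard cases.

1. *Arbitrary points with Riemann sum weights.* Let $w_i=2^{-d}|I_i|$ for a partition of $Y$ into cells $I_i\ni y_i$ of diameter at most $h$. A cube of side $\delta$ has weight at most $2^{-d}(\delta+2h)^d$, so we may take $\Theta=(3/2)^d$. The exponent contains $h^{-1}$, where the one-parameter estimate (3.3) has $h^{-1/2}$.

2. *Separated points with equal weights.* Suppose that the points are at least $\theta N^{-1/d}$ apart in the maximum norm, as for a uniform grid. We may take $h=N^{-1/d}$ and $\Theta=(1+1/\theta)^d$. The error is then at most $CM\exp(-ck^{1/d})$ for all $k\le N$.

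**Remark 1.** The exponents in Theorem 4.3 and in case 2 are optimal up to constants for the class in Assumption 2.

For Theorem 4.3, let $p\ge p_0$ and $1\le n\le p$. Place equal weights at the centres of the cubes in $n$ layers, with first coordinates $\xi_1,\dots,\xi_n$. Then $m_p=N=np^{d-1}$, and for $k=N$ the theorem gives $3Me^{-cn}$. The function $f(z)=M\prod_i\big((z^{(1)}-\xi_i)/3\big)$ vanishes at every snapshot point. By Chebyshev's bound for monic polynomials, $\max_Y|f|\ge M6^{-n}$. The case $n=1$ shows that some condition on the points is necessary when $d\ge2$.

For case 2 we use the classical width argument. Let $n=\lfloor k^{1/d}\rfloor+1$, and let $f$ be the vector of the $n^d>k$ tensor Legendre polynomials of degree less than $n$ in each variable, normalised to have mean square one. Then $\|f\|\le e^{C(d)n}$ on $U^d$. Every subspace of dimension at most $k$ has a unit normal $u$, and $g_u$ has mean square one on $Y$. The error is therefore at least one at some point of $Y$.

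## 5 Error analysis

We return to the model problem (2.1) and study the relative error

$$
E_k(y)=\frac{\|x(y)-\tilde x_k(y)\|_{A(y)}}{\|x(y)\|_{A(y)}}.
$$

For $y,\xi\in[-1,1]$ define

$$
\rho(y,\xi)=\frac{\sqrt{1+\ell\xi}-\sqrt{1+\ell y}}{\sqrt{1+\ell\xi}+\sqrt{1+\ell y}},\qquad B_k(y)=\max_{|S|=k}\ \prod_{i\in S}|\rho(y,y_i)|. \tag{5.1}
$$

Then $|\rho(y,\xi)|\le\rho(-1,1)=\tau$, with $\tau$ as in (1.1). The quantity $B_k$ equals $B_k^U$ for $U=\mathbb C\setminus(-\infty,-1/\ell]$. However, $x$ is in general unbounded on this domain, so Theorem 4.1 does not apply there.

We use instead Cauchy's determinant formula

$$
\det\Big[\frac1{1+\lambda_jy_i}\Big]_{i,j=1}^k=\frac{\prod_{i<j}(\lambda_j-\lambda_i)(y_i-y_j)}{\prod_{i,j}(1+\lambda_jy_i)}. \tag{5.2}
$$

Number the snapshot points so that $y_1>\dots>y_N$. If $J\le k$ in (2.2), then (5.2) shows that the snapshots span all of $v_1,\dots,v_J$, and $E_k=0$. In the next three lemmas we therefore assume that $J>k$.

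The first lemma follows the argument of Gantmacher and Krein [6] for totally positive matrices. Total positivity has long been used to identify optimal approximating subspaces, see [16].

**Lemma 5.1.** We have $\sigma_k>\sigma_{k+1}$. Moreover, $V_k$ is the range of $XP$ for a matrix $P\in\mathbb R^{N\times k}$ whose $k\times k$ minors $p_S$ are all positive.

*Proof.* In the orthonormal system $\{v_j\}$, the map $XW$ has the matrix $C=[\beta_j\sqrt{w_i}/(1+\lambda_jy_i)]_{j,i}$. By (5.2), all $k\times k$ minors of $C$ are positive. By the Cauchy–Binet formula, the $k$th compound of $C^TC$, that is, its matrix of $k\times k$ minors, has positive entries.

The eigenvalues of this compound are the products $\prod_{i\in S}\sigma_i^2$. Let $Z\in\mathbb R^{N\times k}$ contain the first $k$ right singular vectors of $C$. The vector of $k\times k$ minors of $Z$ is an eigenvector of the compound for its largest eigenvalue $\sigma_1^2\cdots\sigma_k^2$.

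By Perron's theorem this eigenvalue is positive and simple, so $\sigma_k>\sigma_{k+1}$. The same theorem shows that the entries of the eigenvector are nonzero and of one sign. Change the sign of one column of $Z$ if necessary, and take $P=WZ$. ∎

Fix $y\in[-1,1]$ and let $a=\ell/(1+\ell y)$. The map $\lambda\mapsto\lambda/(1+\lambda y)$ is an increasing bijection from $[0,\ell]$ to $[0,a]$. Let $\mu$ be the probability measure on $[0,a]$ with atoms and masses

$$
t_j=\frac{\lambda_j}{1+\lambda_jy},\qquad\mu(\{t_j\})=\frac{\beta_j^2}{(1+\lambda_jy)\|x(y)\|_{A(y)}^2}. \tag{5.3}
$$

Conversely, every finitely supported probability measure on $[0,a]$ arises in this way from a system satisfying Assumption 1, with $A_0=I$ and $A_1$ diagonal.

For $\xi=(\xi_1,\dots,\xi_{2k})\in[-1,1]^{2k}$, with repetitions allowed, set

$$
\omega_\xi(t)=\prod_{i=1}^{2k}\big(1+(\xi_i-y)t\big),\qquad\Gamma(\xi)=\prod_{i=1}^{2k}(\xi_i-y)\cdot\min_q\int\frac{q^2}{\omega_\xi}\,d\mu. \tag{5.4}
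$$

The minimum is over real monic polynomials of degree $k$. Each factor of $\omega_\xi$ is positive on $[0,a]$, since it equals $1$ at $t=0$ and $(1+\ell\xi_i)/(1+\ell y)$ at $t=a$. It follows that $\Gamma$ is continuous in $\xi$.

The quantity $\Gamma(\xi)$ is the classical expression for the relative error of a multipoint Padé approximant, compare [1, (2.3)–(2.4)]. We need only its definition. The next lemma is the key step. In it, $(y_S,y_T)$ denotes the list of points indexed by $S$ followed by those indexed by $T$.

**Lemma 5.2.** There are numbers $\theta_{ST}>0$ with $\sum_{S,T}\theta_{ST}=1$ such that

$$
E_k(y)^2=\sum_{|S|=|T|=k}\theta_{ST}\,\Gamma(y_S,y_T).
$$

*Proof.* Put $y_0=y$. For $0\le i\le N$ let $\delta_i=y_i-y$ and $\phi_i(t)=(1+\delta_it)^{-1}$, so that $\phi_0=1$. Since $\phi_i(t_j)=(1+\lambda_jy)/(1+\lambda_jy_i)$, formulas (2.2) and (5.3) give

$$
G_{il}:=\frac{(x(y_i),x(y_l))_{A(y)}}{\|x(y)\|_{A(y)}^2}=\int\phi_i\phi_l\,d\mu,\qquad0\le i,l\le N.
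$$

Write $G_{S,T}$ for the submatrix with rows $S$ and columns $T$, and $G_{0S,0T}$ when the index $0$ is added to both. The $t_j$ increase and $\delta_1>\dots>\delta_N$. Hence (5.2) and the Cauchy–Binet formula give $\det G_{S,T}>0$.

The squared distance of $x(y)$ from the range of $XP$ is the Gram determinant of $[x(y),XP]$ divided by that of $XP$. Expanding both by the Cauchy–Binet formula, we obtain

$$
E_k(y)^2=\frac{\sum_{S,T}p_Sp_T\det G_{0S,0T}}{\sum_{S,T}p_Sp_T\det G_{S,T}}.
$$

Take $\theta_{ST}$ proportional to $p_Sp_T\det G_{S,T}$, which is positive by Lemma 5.1. It remains to show that

$$
\frac{\det G_{0S,0T}}{\det G_{S,T}}=\Gamma(y_S,y_T). \tag{5.5}
$$

By the Schur complement formula, the left-hand side equals $\int(1-u)\,d\mu$, where $u\in\operatorname{span}\{\phi_i:i\in S\}$ is determined by $\int(1-u)\phi_l\,d\mu=0$ for $l\in T$.

Let $\omega_S=\prod_{i\in S}(1+\delta_it)$ and $\delta_S=\prod_{i\in S}\delta_i$, and let $\mathcal P^{k-1}$ be the space of polynomials of degree less than $k$. The functions $\phi_i$, $i\in S$, are linearly independent and lie in $\mathcal P^{k-1}/\omega_S$, so they span this space. The same holds for $T$.

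Therefore $1-u=Q/\omega_S$, where $Q\in\delta_St^k+\mathcal P^{k-1}$ is orthogonal to $\mathcal P^{k-1}$ for the measure $d\mu/(\omega_S\omega_T)$. It follows that $Q=\delta_Sq$, where $q$ is the monic orthogonal polynomial of degree $k$ for this measure. This polynomial is the minimiser in (5.4). Since $\omega_T-\delta_Tq\in\mathcal P^{k-1}$,

$$
\int(1-u)\,d\mu=\delta_S\int\frac{q\,\omega_T}{\omega_S\omega_T}\,d\mu=\delta_S\delta_T\int\frac{q^2}{\omega_S\omega_T}\,d\mu.
$$

This proves (5.5). ∎

We bound each term by means of a classical weighted Chebyshev polynomial. The inequality below is that of [1, (2.5) and (2.7)] in different variables. We include a proof because we also need the case of equality.

**Lemma 5.3.** Let $\rho_\xi=\prod_{i=1}^{2k}\rho(y,\xi_i)$. If $\rho_\xi\le0$, then $\Gamma(\xi)\le0$. If $\rho_\xi>0$, then

$$
\Gamma(\xi)\le\frac{4\rho_\xi}{(1+\rho_\xi)^2},
$$

and equality holds for some probability measure $\mu$ on $[0,a]$ with $k+1$ atoms.

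*Proof.* The numbers $\rho_i=\rho(y,\xi_i)$ and $\xi_i-y$ have the same sign, which proves the first assertion.

Let $\rho_\xi>0$. Substitute $t=\frac a2(1+\cos\vartheta)$ with $\vartheta\in[0,\pi]$, and put $c_i=(1-\rho_i)^{-2}$. Then

$$
1+(\xi_i-y)t=c_i\,|1+\rho_ie^{\mathrm i\vartheta}|^2,
$$

because both sides are affine in $t$ and agree at $t=0$ and $t=a$. Comparing slopes gives $\xi_i-y=4c_i\rho_i/a$. With $c=\prod_ic_i$ and $H(\zeta)=\prod_i(1+\rho_i\zeta)$, we obtain

$$
\omega_\xi(t)=c\,|H(e^{\mathrm i\vartheta})|^2,\qquad\prod_{i=1}^{2k}(\xi_i-y)=(4/a)^{2k}c\,\rho_\xi.
$$

The function $Q(t)=\operatorname{Re}\big(e^{-\mathrm ik\vartheta}H(e^{\mathrm i\vartheta})\big)$ is a cosine polynomial with top term $(1+\rho_\xi)\cos k\vartheta$. It is thus a polynomial of degree $k$ in $t$ with leading coefficient $\frac12(1+\rho_\xi)(4/a)^k$. Also $Q^2\le\omega_\xi/c$ on $[0,a]$. Inserting the monic multiple of $Q$ into (5.4) proves the inequality.

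The polynomial $H$ has no zeros in $\overline{\mathbb D}$ and is positive on $[-1,1]$. Hence the continuous argument of $e^{-\mathrm ik\vartheta}H(e^{\mathrm i\vartheta})$ goes from $0$ to $-k\pi$ as $\vartheta$ goes from $0$ to $\pi$. This gives points $\hat t_0>\dots>\hat t_k$ in $[0,a]$ with $Q(\hat t_j)=(-1)^j(\omega_\xi(\hat t_j)/c)^{1/2}$. Let $\mu$ have masses at these points proportional to

$$
\frac{\omega_\xi(\hat t_j)}{Q(\hat t_j)\prod_{l\ne j}(\hat t_j-\hat t_l)}>0.
$$

For $p\in\mathcal P^{k-1}$, the integral $\int pQ\,\omega_\xi^{-1}d\mu$ is a multiple of a divided difference of $p$ of order $k$, so it vanishes. The monic multiple of $Q$ is therefore the minimiser in (5.4). Since $Q^2=\omega_\xi/c$ on the support of $\mu$, equality holds. ∎

We can now prove the main result. In its statement, $r$ is fixed and a *system* is any system (2.1), of any dimension, that satisfies Assumption 1.

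**Theorem 5.1.** Let $1\le k\le N$, and let $B_k$ be as in (5.1).

(i) For every system, all distinct snapshot points in $[-1,1]$, all positive weights and all $y\in[-1,1]$,

$$
E_k(y)\le\frac{2B_k(y)}{1+B_k(y)^2}\le\frac{2\tau^k}{1+\tau^{2k}}=\frac1{T_k\big(1/(1-r)\big)},
$$

where $T_k$ is the Chebyshev polynomial of the first kind.

(ii) For each snapshot point set and each $y$, the supremum of $E_k(y)$ over all systems and all positive weights equals $2B_k(y)/(1+B_k(y)^2)$.

(iii) For each choice of positive weights, the supremum of $E_k(y)$ over all systems, all snapshot point sets and all $y$ equals $1/T_k(1/(1-r))$.

*Proof.* (i) We may assume that $J>k$. For $\xi=(y_S,y_T)$ we have $\rho_\xi\le B_k(y)^2$. The function $s\mapsto4s/(1+s)^2$ increases on $[0,1]$, so Lemma 5.3 gives

$$
\Gamma(y_S,y_T)\le\frac{4B_k(y)^2}{(1+B_k(y)^2)^2}.
$$

By Lemma 5.2, the same bound holds for $E_k(y)^2$. The second inequality follows from $B_k(y)\le\tau^k$. The final identity follows from $\frac12(\tau+\tau^{-1})=1/(1-r)$.

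(ii) We may assume that $B_k(y)>0$. Let $S$ attain the maximum in (5.1). Take the measure that gives equality in Lemma 5.3 for $\xi=(y_S,y_S)$, and a system that realises it through (5.3). By Lemma 5.2, applied to the $k$ points $y_S$ alone, the span of the corresponding snapshots gives the relative error

$$
\Gamma(y_S,y_S)^{1/2}=\frac{2B_k(y)}{1+B_k(y)^2}.
$$

Set $w_i=1$ for $i\in S$, and let the other weights tend to zero. Then $XW$ tends to a matrix of rank $k$ whose range is this span. Hence $V_k$ tends to this span, and $E_k(y)$ tends to the stated value.

(iii) Let $y=-1$, and take a system that gives equality in Lemma 5.3 for $\xi=(1,\dots,1)$. Let all snapshot points tend to $1$ while remaining distinct. By continuity, each $\Gamma(y_S,y_T)$ tends to $4\tau^{2k}/(1+\tau^{2k})^2$. By Lemma 5.2, so does $E_k(-1)^2$. ∎

In the $A_0$-norm used in [8], the estimate takes the following form.

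**Corollary 5.1.** Under Assumption 1, for all distinct snapshot points in $[-1,1]$, all positive weights and all $k\le N$,

$$
\max_{y\in[-1,1]}\frac{\|x(y)-\tilde x_k(y)\|_{A_0}}{\|x(0)\|_{A_0}}\le\frac2r\,\tau^k\le\frac2r\,e^{-k\sqrt{2r}}.
$$

*Proof.* Since $A(y)\succeq rA_0$, we have $\|\cdot\|_{A_0}^2\le r^{-1}\|\cdot\|_{A(y)}^2$ and $\|x(y)\|_{A(y)}^2=b^TA(y)^{-1}b\le r^{-1}\|x(0)\|_{A_0}^2$. Theorem 5.1 (i) now gives the first inequality. The second follows from $\cosh\sqrt{2r}\le\sum_{j\ge0}r^j=\cosh\log(1/\tau)$. ∎

Thus $k\ge(2r)^{-1/2}\log(2/\delta)$ modes, computed from any $N\ge k$ distinct snapshots, give relative energy error at most $\delta$ for every $y$. For small $r$ and equidistant points, the estimate of [8] requires at least of order $r^{-2}\log^2(1/\delta)$ snapshots to guarantee accuracy $\delta$ in $L^2$.

**Remark 2.** Theorem 5.1 describes the worst case. For a particular problem with many well-distributed snapshots, $\sigma_{k+1}$ may be much smaller than $\tau^k$. In that case (3.3), evaluated with the computed singular value, may give a smaller $L^2$ bound.

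### 5.1 Error estimates for non-affine and multi-parameter problems

The results of Section 4 cover systems that need be neither symmetric nor affine. The POD is again taken in the inner product of a fixed symmetric positive definite matrix $A_0$.

**Corollary 5.2.** Let $d\ge1$, and let $U$ be the rectangle in Assumption 2. Let $A(z)$ and $b(z)$ be holomorphic on $U^d$. Suppose that there are positive constants $c_A,C_A,C_b$ such that

$$
|v^*A(z)v|\ge c_A\|v\|_{A_0}^2,\qquad|u^*A(z)v|\le C_A\|u\|_{A_0}\|v\|_{A_0},\qquad|v^*b(z)|\le C_b\|v\|_{A_0}
$$

for all $z\in U^d$ and $u,v\in\mathbb C^m$. Let $x=A^{-1}b$, and let the snapshot points lie in $[-1,1]^d$, with weights summing to one. Then the Galerkin error $\|x(y)-\tilde x_k(y)\|_{A_0}$, $y\in[-1,1]^d$, satisfies the upper bounds of Theorem 4.1 if $d=1$, and those of Theorems 4.2 and 4.3 if $d\ge2$, with $M$ replaced by $C_AC_b/c_A^2$. The same holds for Corollary 4.1 under its hypothesis on the weights.

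*Proof.* The map $x$ is holomorphic on $U^d$ with $\|x\|_{A_0}\le C_b/c_A$. By Céa's lemma, $\|x(y)-\tilde x_k(y)\|_{A_0}\le(C_A/c_A)\operatorname{dist}(x(y),V_k)$. ∎

For example, let $A(y)=A_0+\sum_ly^{(l)}A_l$ be real symmetric with $A(y)\succeq rA_0$ on $[-1,1]^d$. Replacing $y$ by $-y$ shows that $A_0^{-1/2}(A(y)-A_0)A_0^{-1/2}$ has norm at most $1-r$ there. On $U^d$ its norm is at most $(1+2\epsilon)(1-r)$. The corollary therefore applies with $\epsilon=r/4$, $c_A=r/2$ and $C_A=2$.

## 6 Conclusions

With one parameter, POD converges exponentially in its rank and uniformly in the parameter, for all distinct snapshot points and all positive weights. For the model problem of [8], Theorem 5.1 gives the exact worst-case error. For bounded holomorphic maps, Theorem 4.1 gives it up to a factor of two. With several parameters the distribution of the points matters, and Theorem 4.3 quantifies its effect. For separated points with equal weights it yields the optimal order $\exp(-ck^{1/d})$.

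All estimates assume that the snapshots and the singular value decomposition are computed exactly. The constants for several parameters depend on $d$, and we have not obtained bounds that are uniform in the parameter dimension.
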